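\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Nearest-Neighbor Contextual Bandits by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan and Jiang (2018) state that a $k$-nearest-neighbor UCB algorithm has regret $\widetilde O(T^{\frac{1+D}{2+D}})$ with high probability when the mean rewards are Lipschitz in a $D$-dimensional context. We show that this is false for the algorithm as printed: on one fixed instance its regret is almost surely linear, whatever its parameters. We then prove their inequality in full for $k$-NN UCB with a locally chosen $k$. The proof consists of one Chernoff bound and one use of the pigeonhole principle, and it invokes no theorem on regression or bandits. It allows arbitrary context sequences, covers all horizons at once, and improves the dependence on the number of arms. The rates for manifolds, margin conditions and infinitely many arms follow in a few lines each.
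\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, pulls one of $K$ arms, and receives a noisy reward from that arm alone. When the mean rewards $f_i$ are only known to be Lipschitz, a natural strategy is to estimate them by $k$-nearest-neighbor ($k$-NN) regression and pull the arm with the largest upper confidence bound (UCB).

The main theorem of \citet[Theorem 3]{GJ} concerns such a strategy for contexts in $\mathbb R^D$. It asserts that, for large enough constants $M_0$ and $M_1$, with probability at least $1-\delta$ the regret satisfies
\begin{equation}\label{eq:GJ}
R_T\le 2M_1\,\frac{1+D}{2+D}\,K\sqrt{\log T\,\log(TK/\delta)}\;T^{\frac{1+D}{2+D}}+KM_0\max_i\|f_i\|_\infty .
\end{equation}
Their argument applies the uniform $k$-NN rate of \citet{Jiang} to the pulls of each arm. That rate requires i.i.d.\ samples spread over the whole context space, whereas an arm is sampled only where it looks best. We show that this gap cannot be closed (Theorem~\ref{thm:false}). Any proof of \eqref{eq:GJ} must therefore change the algorithm.

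We keep the $k$-NN estimate and a bonus of order $1/\sqrt k$, up to logarithms, and change the choice of $k$. We take the largest $k$ such that the arm has $k$ earlier pulls within distance $1/\sqrt k$ of the current context. Up to scaling, this is the rule of \citet{Zhao}.

The existing analyses of locally tuned $k$-NN UCB pass through nested partitions of the context space \citep{Reeve} or through the expected density of each arm's samples \citep{Zhao}. We need neither. The single integer $k$ bounds both the bias and the noise, and the pigeonhole principle shows that it is seldom small. This gives Theorem~\ref{thm:main}, and with it \eqref{eq:GJ} under weaker hypotheses. The whole proof is in Section~\ref{sec:main}, which uses nothing from later sections.

We then give the counterexample and the extensions, and finish with a comparison to earlier work.

\section{Setup}

There are $K\ge2$ arms and a metric space $\mathcal X$ of contexts, with distance written $|x-x'|$. In round $t$ the learner sees $x_t\in\mathcal X$, pulls $I_t\in[K]$ and receives $y_t=f_{I_t}(x_t)+\xi_t$. The contexts may be any sequence, fixed or random, that is independent of the noise. Put
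\[
\Delta_i(x)=\max_jf_j(x)-f_i(x),\qquad R_T=\sum_{t=1}^T\Delta_{I_t}(x_t),\qquad F=\max_i\|f_i\|_\infty .
\]
The following assumptions are in force throughout.

\begin{assumption}[Lipschitz rewards]\label{as:lip}
$|f_i(x)-f_i(x')|\le L|x-x'|$ for all $i,x,x'$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
The $\xi_t$ are independent, and for some $\sigma>0$ we have $E e^{\lambda\xi_t}\le e^{\lambda^2\sigma^2/2}$ for all $t$ and all $\lambda\in\mathbb R$.
\end{assumption}

\begin{assumption}[Dimension]\label{as:dim}
There are $A\ge1$ and $d\ge0$ such that, for every $0<h\le1$, the space $\mathcal X$ is covered by at most $Ah^{-d}$ sets of diameter at most $h$.
\end{assumption}

A subset of a cube of side $s$ in $\mathbb R^D$ satisfies Assumption~\ref{as:dim} with $d=D$ and $A=(1+s\sqrt D)^D$: cut each side into $\lceil s\sqrt D/h\rceil$ equal parts. So the setting of Guan and Jiang, with i.i.d.\ contexts from a compactly supported density bounded below, is a special case.

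\begin{definition}[$k$-NN estimate]
In round $t$, let $r_{i,k}(x)$ be the $k$-th smallest of the distances $|x_s-x|$ with $s<t$ and $I_s=i$, or $\infty$ if there are fewer than $k$. When it is finite, $\widehat f_{i,k}(x)$ is the mean of $y_s$ over those $s<t$ with $I_s=i$ and $|x_s-x|\le r_{i,k}(x)$.
\end{definition}

Ties between arms always go to the smaller index.

\section{Regret Analysis For Local $k$-NN UCB}\label{sec:main}

\begin{algorithm}[h]
\caption{$k$-NN UCB with local $k$}\label{alg:local}
\begin{algorithmic}[1]
\State Parameters: $M>0$, $\delta\in(0,1)$. Put $\ell_t=\log(tK/\delta)$ and $\beta_t=M\sqrt{\ell_t}$.
\For{$t=1,2,\dots$}
\State For each arm $i$, let $k_i$ be the largest $k\ge1$ with $r_{i,k}(x_t)\le1/\sqrt k$, or $0$ if there is none.
\State Pull the arm maximizing $U_i=\widehat f_{i,k_i}(x_t)+\beta_t/\sqrt{k_i}$, where $U_i=\infty$ if $k_i=0$.
\EndFor
\end{algorithmic}
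\end{algorithm}

The \emph{level} of a round is the value $k_i$ of the arm pulled in it.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:local} with $M\ge L+3\sigma$. With probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le 6M\,(KA)^{\frac1{2+d}}\sqrt{\log(TK/\delta)}\;T^{\frac{1+d}{2+d}}+2KAF .
\]
\end{theorem}

\begin{remark}
Compared with \eqref{eq:GJ}, the leading term has $K^{1/(2+d)}$ in place of $K$ and saves a factor $\sqrt{\log T}$. The algorithm is not told $T$, $A$ or $d$.
\end{remark}

\begin{proof}
\emph{Rounds of high level are cheap.} Condition on all the contexts. Fix a round $t$, an arm $i$ and integers $1\le u,m<t$. For $s<t$, let $e_s$ be the indicator that $I_s=i$ and $|x_s-x_t|\le|x_u-x_t|$. It is a function of $\xi_1,\dots,\xi_{s-1}$, so integrating out $\xi_{t-1},\dots,\xi_1$ in turn gives
\[
E\exp\Big(\sum_{s<t}e_s\big(\lambda\xi_s-\lambda^2\sigma^2/2\big)\Big)\le1 .
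\]
By Markov's inequality with $\lambda=\pm3\sigma^{-1}\sqrt{\ell_t/m}$,
\[
P\Big(\sum_{s<t} e_s=m\ \text{ and }\ \Big|\frac1m\sum_{s<t} e_s\xi_s\Big|>3\sigma\sqrt{\ell_t/m}\Big)\le2e^{-9\ell_t/2}\le2\Big(\frac{\delta}{tK}\Big)^4 .
\]
The sum over $t,i,u,m$ is at most $2\delta K^{-3}\sum_tt^{-2}<\delta$. Assume that none of these events occurs.

If $k_i\ge1$ in round $t$, then $\widehat f_{i,k_i}(x_t)$ averages over one of the sets $\{s:e_s=1\}$. That set has at least $k_i$ elements, whose contexts are within $1/\sqrt{k_i}$ of $x_t$. Also $t\ge2$, so $\ell_t\ge1$. Hence
\begin{equation}\label{eq:conf}
|\widehat f_{i,k_i}(x_t)-f_i(x_t)|\le\frac{L+3\sigma\sqrt{\ell_t}}{\sqrt{k_i}}\le\frac{\beta_t}{\sqrt{k_i}} .
\end{equation}
Thus $U_i\ge f_i(x_t)$ for every arm, and a round $t$ of level $k\ge1$ has regret
\begin{equation}\label{eq:cost}
\Delta_{I_t}(x_t)\le U_{I_t}-f_{I_t}(x_t)\le2\beta_t/\sqrt k .
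\end{equation}

\emph{Rounds of low level are few.} Given an integer $k\ge1$, cover $\mathcal X$ by at most $Ak^{d/2}$ sets of diameter at most $1/\sqrt k$. Once an arm has been pulled $k$ times in one of these sets, all its later pulls there have level at least $k$. Therefore
\begin{equation}\label{eq:count}
\#\{\text{rounds of level less than }k\}\le KA\,k^{1+d/2}.
\end{equation}

Taking $k=1$ shows that the rounds of level $0$ cost at most $2KAF$ in total. List the other rounds up to $T$ in order of increasing level. If the $j$-th has level $k$, then $j\le KA(2k)^{1+d/2}$ by \eqref{eq:count}, so by \eqref{eq:cost} it costs at most $2\sqrt2\,\beta_T(KA/j)^{1/(2+d)}$. The theorem follows because $\sum_{j\le T}j^{-1/(2+d)}\le2T^{\frac{1+d}{2+d}}$ and $4\sqrt2<6$.
\end{proof}

We now recover the exact form of \eqref{eq:GJ}. Guan and Jiang describe the threshold for $M_1$ as a universal constant, and part (b) meets that requirement too.

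\begin{corollary}\label{cor:GJ}
Let $d=D$. With probability at least $1-\delta$, inequality \eqref{eq:GJ} holds for all $T\ge1$ in each of the following cases.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:local} uses $M\ge L+3\sigma$, and $M_1\ge6M\sqrt A$, $M_0\ge2A$.
\item[(b)] It uses $\beta_t=(\log t)^{1/4}\sqrt{\ell_t}$ instead, and $M_1\ge1$, $M_0\ge N_0$, where $N_0$ depends only on $L,\sigma,A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Note that $2\frac{1+D}{2+D}\ge1$ and $(KA)^{1/(2+D)}\le\sqrt{KA}$. For (a), use $\sqrt K\le K\sqrt{\log T}$ when $T\ge2$, and $R_1\le2F$.

For (b), inequality \eqref{eq:conf} holds once $t\ge t_0=\exp((L+3\sigma)^4)$, and \eqref{eq:count} does not involve $\beta_t$. So the bound of Theorem~\ref{thm:main} holds with $(\log T)^{1/4}$ in place of $M$ and an extra term $2Ft_0$. If $T\ge t_1=\exp(6^4A^2)$, then $6\sqrt A\,(\log T)^{1/4}\le\sqrt{\log T}$. Otherwise $R_T\le2Ft_1$. Take $N_0=2A+t_0+t_1$.
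\end{proof}

\section{Linear Regret For Global $k$-NN UCB}

This section shows that the algorithm had to be changed. Algorithm~\ref{alg:global} is the one for which \eqref{eq:GJ} was claimed. We write $n_i$ for the number of pulls of arm $i$ before the current round.

\begin{algorithm}[h]
\caption{$k$-NN UCB with global $k$ \citep{GJ}}\label{alg:global}
\begin{algorithmic}[1]
\State Put $\kappa(n)=\lfloor n^{2/(2+D)}\rfloor$ and $w(n)=M_1\sqrt{\log n\,\log(nK/\delta)}\;n^{-1/(2+D)}$.
\State Warm up with $M_0$ pulls of every arm, in a fixed order.
\State In each later round, pull the arm maximizing $\widehat f_i(x_t)+w(n_i)$, where $\widehat f_i=\widehat f_{i,\kappa(n_i)}$.
\end{algorithmic}
\end{algorithm}

Take $K=2$, $D=1$, zero noise, and i.i.d.\ contexts uniform on $[0,1]\cup[4,6]$. Let $g(x)=x\sin\sqrt{\log(e/x)}$, with $g(0)=0$, and set
\[
(f_1,f_2)=(g,0)\ \text{ on }[0,1],\qquad (f_1,f_2)=(0,-2)\ \text{ on }[4,6].
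\]
Since $|g'|\le3/2$ on $(0,1]$, both functions are $2$-Lipschitz, and all the hypotheses of Guan and Jiang hold.

\begin{theorem}\label{thm:false}
On this instance, for all $M_0\ge1$, $M_1>0$ and $\delta\in(0,1)$, Algorithm~\ref{alg:global} has $\liminf_{T\to\infty}R_T/T>0$ almost surely.
\end{theorem}

\begin{remark}
The probability that Algorithm~\ref{alg:global} satisfies \eqref{eq:GJ} therefore tends to $0$, even if its parameters are tuned to the instance. Arm 1 loses its bonus by being pulled on $[4,6]$, and then never gathers enough samples near $0$.
\end{remark}

\begin{proof}
Call a round \emph{blind on $[0,c]$} if, given the past, the same arm would be pulled for every $x_t\in[0,c]$. Such a round has conditional expected regret at least $\frac13\min(\int_0^cg^+,\int_0^cg^-)$, which is positive because $g$ takes both signs arbitrarily near $0$. By the strong law for bounded martingale differences, it suffices to show that almost surely, for some $c\in(0,1]$, all but finitely many rounds are blind on $[0,c]$. This is clear if some arm is pulled finitely often. Let $\mathcal E$ be the event that both are pulled infinitely often. We may assume that the contexts are distinct and nonzero.

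\emph{Arm 1 loses its bonus.} On $\mathcal E$, eventually $w(n_2)<1$. If arm 2 has at least $\kappa(n_2)$ pulls in $[4,6]$, then $\widehat f_2=-2$ there, while always $\widehat f_1\ge-1$. So arm 2 has at most $\kappa(n_2)+O(1)$ pulls in $[4,6]$. This has two consequences for all late rounds. First, arm 2 has at least $\kappa(n_2)$ pulls in $[0,1]$, so $\widehat f_2=0$ there. Second, $n_1>n_2$, because $[4,6]$ has probability $2/3$; as $w$ is eventually strictly decreasing, $w(n_1)<w(n_2)$. Let $\tau$ be the first round after the warm-up such that
\begin{equation}\label{eq:greedy}
\text{for all }t\ge\tau,\text{ arm 1 is pulled at }x_t\in[0,1]\text{ only if }\widehat f_1(x_t)>0 .
\end{equation}
We have shown that $\tau<\infty$ almost surely on $\mathcal E$.

\emph{Sparse samples force blindness.} For $j\ge1$, let $[b,a]$ be the interval on which $\sqrt{\log(e/x)}$ lies in $2\pi j+[7\pi/6,11\pi/6]$. Then $g\le-b/2$ on $[b,a]$ and $g\le b$ on $[0,b]$. Moreover $b<a/4$, and both $a$ and $b/a$ tend to $0$ as $j\to\infty$. Let $\rho_j$ be the first round after the warm-up that starts with more than $\kappa(n_1)$ pulls of arm 1 in $[0,a/2]$.

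Every round before $\rho_j$ is blind on $[0,a/4]$. This is trivial during the warm-up. After it, all pulls of arm 1 other than the $\kappa(n_1)$ leftmost lie beyond $a/2$. The leftmost ones are then the nearest neighbors of every $x\le a/4$, so $\widehat f_1$ is constant on $[0,a/4]$. So is $\widehat f_2$, which equals $-2(1-m/\kappa(n_2))^+$ on $[0,1]$ when arm 2 has $m$ pulls there. It remains to show that, almost surely on $\mathcal E$, some $\rho_j$ is infinite.

\emph{The samples stay sparse.} Suppose $\tau<\rho_j<\infty$. Consider round $t=\rho_j-1$, and let $k=\kappa(n_1)$ in that round. Since $\kappa$ is nondecreasing, the round starts with exactly $k$ pulls of arm 1 in $[0,a/2]$ and adds another. The neighbors of $x_t$ therefore lie in $[0,a]$, and by \eqref{eq:greedy} the mean of $g$ over them is positive. So at least $k/3$ of them lie in $[0,b]$. Consequently, if arm 1 has $n$ pulls in $[0,a/4]$ before round $t$, then $1\le n\le k$ and at least $n/3$ of these lie in $[0,b]$.

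While the rounds are blind, each new pull of arm 1 in $[0,a/4]$ is uniform on that interval given the past. It falls in $[0,b]$ with probability $4b/a$. A union bound over $n$ and over subsets of the first $n$ such pulls gives
\[
P(\tau<\rho_j<\infty)\le\sum_{n\ge1}2^n(4b/a)^{n/3}\longrightarrow0\qquad(j\to\infty).
\]
Also $P(\rho_j\le\tau<\infty)\le P(\tau<\infty,\ \min_{s<\tau}x_s\le a/2)\to0$. Hence the event that $\mathcal E$ holds and every $\rho_j$ is finite has probability $0$.
\end{proof}

\section{Contexts on Manifolds}

\begin{corollary}
If $\mathcal X$ is a compact smooth $d$-dimensional submanifold of $\mathbb R^D$, then Theorem~\ref{thm:main} holds with this $d$ and some $A$ depending only on $\mathcal X$. Corollary~\ref{cor:GJ} holds with $d$ in place of $D$ in \eqref{eq:GJ}.
\end{corollary}

\begin{remark}
This is the bound of \citet[Theorem 6]{GJ}, obtained here without giving $d$ to the algorithm.
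\end{remark}

\begin{proof}
By compactness, $\mathcal X$ is a finite union of Lipschitz images of $[0,1]^d$. Subdividing these cubes verifies Assumption~\ref{as:dim}.
\end{proof}

\section{Margin Conditions}

\citet{Reeve} and \citet{Zhao} obtain faster rates when small gaps are rare. The same count gives these rates, so the brevity of our proof does not come from leaving this case out.

\begin{theorem}\label{thm:margin}
Let the contexts be i.i.d.\ with law $\mu$, and let $c,c'>0$ and $0\le\alpha<1+d$. Suppose that every ball of radius $r\le1$ in $\mathcal X$ has mass at least $cr^d$, and that $\mu(0<\Delta_i\le\epsilon)\le c'\epsilon^\alpha$ for all $i$ and $\epsilon>0$. For $T\ge2$, Algorithm~\ref{alg:local} with fixed $M\ge L+3\sigma$ and $\delta=1/T$ has $E R_T=\widetilde O\big(KT^{1-\frac{1+\alpha}{2+d}}\big)$.
\end{theorem}

\begin{proof}
Rounds of level $0$ and the failure of \eqref{eq:cost} contribute at most $2KAF+2F$ to $ER_T$, so we disregard them. Fix $i$ and $\epsilon>0$, and let $G=\{\epsilon<\Delta_i\le2\epsilon\}$. By \eqref{eq:cost}, a pull of arm $i$ in $G$ requires $\epsilon<2\beta_T$ and has level less than $k=\lceil4\beta_T^2/\epsilon^2\rceil$.

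Put $h=1/\sqrt k$, and take a maximal subset of $G$ with pairwise distances greater than $h/2$. The balls of radius $h/4$ around its points are disjoint. They lie in $\{0<\Delta_i\le3\epsilon\}$, since $\Delta_i$ is $2L$-Lipschitz and $Lh\le\epsilon/2$. So there are $O(\epsilon^\alpha k^{d/2})$ points, and the balls of radius $h/2$ around them cover $G$.

Counting as in \eqref{eq:count} with this cover, arm $i$ is pulled $O(\epsilon^\alpha k^{1+d/2})$ times in $G$, at a cost of $O(\beta_T^{2+d}\epsilon^{\alpha-1-d})$. Let $\epsilon_0=\beta_TT^{-1/(2+d)}$. The sum over $\epsilon=\epsilon_0,2\epsilon_0,4\epsilon_0,\dots$ is $O(T\epsilon_0^{1+\alpha})$. Pulls of arm $i$ with $\Delta_i\le\epsilon_0$ cost at most $c'T\epsilon_0^{1+\alpha}$ in expectation. Now sum over $i$.
\end{proof}

\section{Infinitely Many Arms}

Let $\mathcal X\subset\mathbb R^D$ and the action set $\mathcal A\subset\mathbb R^{D'}$ be compact, and let the mean reward $f(x,a)$ be jointly $L$-Lipschitz. Regret is now measured against $\sup_af(x_t,a)$. The improved dependence on $K$ lets the usual discretization of actions attain the rate of \citet[Theorem 9]{GJ}.

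\begin{corollary}
Given $T\ge2$, put $h=T^{-1/(2+D+D')}$. Run Algorithm~\ref{alg:local}, with fixed $M\ge L+3\sigma$, on an $h$-net of $\mathcal A$ of size $K=O(h^{-D'})$. With probability at least $1-\delta$, the regret is $O\big(\sqrt{\log(T/\delta)}\;T^{\frac{1+D+D'}{2+D+D'}}\big)$.
\end{corollary}

\begin{proof}
Restricting to the net costs at most $LhT$. In Theorem~\ref{thm:main}, both $K^{\frac1{2+D}}T^{\frac{1+D}{2+D}}$ and $K$ are $O(hT)$.
\end{proof}

\section{Related Works}

Nonparametric contextual bandits go back to \citet{YZ}. Upper and lower bounds based on partitions or covers were proved by \citet{RZ}, \citet{LPP}, \citet{PR} and \citet{S14}. The shortest earlier route to the exponent $\frac{1+d}{2+d}$ that we know runs a finite-armed algorithm in each cell of a grid \citep[Chapter 8]{S19}. It invokes the finite-armed regret theorem, adds a discretization error, sums over cells, and tunes the grid to $T$ and $d$. It does not apply to nearest-neighbor rules. When $\mathcal X$ is a single point, our argument is itself a proof of the finite-armed theorem for a UCB rule in the style of \citet{ACF}, and general $\mathcal X$ requires no further step.

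The closest work is that of \citet{Reeve} and \citet{Zhao}, who bound expected regret for i.i.d.\ contexts under a margin condition. Following \citet{Kpotufe}, Reeve et al.\ choose $k$ by minimizing a confidence width, which already gives an anytime algorithm that adapts to $d$. They bound the number of pulls of an arm in a small set in terms of its gap there. They then build nested partitions with controlled diameters and masses, and assemble from them a cover adapted to the gaps. Our \eqref{eq:count} is a relative of their local bound, but it mentions no gaps, rewards or probabilities, so it can be summed directly. They too need confidence bounds only at the observed contexts, and the slowly growing factor in Corollary~\ref{cor:GJ}(b) is their device.

Our rule for $k$ is a rescaling of the adaptive rule of Zhao et al. Their analysis, extended to batches by \citet{Arya}, uses confidence widths that depend on the ambient dimension and estimates the expected density of each arm's samples. They note that the bonus of Algorithm~\ref{alg:global} ignores the context, but they quote its regret bound as valid. We know of no earlier counterexample.

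The exponential moment bound and the optimism step \eqref{eq:cost} are standard. Controlling nearest-neighbor distances along an arbitrary sequence by covering numbers is due to \citet{KP}. Our contributions are Theorem~\ref{thm:false} and the reduction of the regret analysis to the deterministic count \eqref{eq:count}.

\section{Conclusion}

The regret bound of Guan and Jiang fails for their algorithm, in which $k$ and the bonus depend on an arm's total number of pulls. It holds, in a stronger form, when they depend on the pulls near the current context. Two facts then suffice: a round of level $k\ge1$ costs at most $2\beta_t/\sqrt k$, and at most $KAk^{1+d/2}$ rounds have level less than $k$.

\end{document}
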